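# On the accuracy and optimality of block-wise estimators for genetic data prediction in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Polygenic scores are often built by fitting a ridge regression inside each linkage disequilibrium (LD) block and adding the results. Existing formulas for their accuracy require a fixed number of large blocks, and do not say whether another method could make better use of the same summary data. This paper determines the accuracy for every partition of the variants and every bounded LD matrix. The error is of order $n^{-1/2}$ under fourth moment conditions, uniformly in the number of blocks, and no model for the trait is needed. The result extends and corrects the main theorem of Zhao, Zheng and Zhu (2022). We then show that the loss relative to full ridge regression is a loss of information. In the Gaussian polygenic model with independent blocks, no function of the block-wise summaries asymptotically outperforms correctly tuned block-wise ridge regression. For a general LD matrix, releasing any prespecified fraction $f$ of the training LD entries improves on population LD by at most a constant times $f+n^{-1/2}$, and the order in $f$ is sharp.

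## 1 Introduction

Genome-wide association studies (GWAS) supply the training data for most genetic predictors of complex traits. Because nearby variants are correlated, their marginal associations have to be adjusted for LD. The genome-wide sample LD matrix is too large to share routinely, so the adjustment is usually local (Vilhjálmsson et al., 2015). A standard partition for European samples has about 1,700 blocks, which are only approximately independent (Berisa and Pickrell, 2016).

Zhao, Zheng and Zhu (2022), hereafter ZZZ, analyzed the block-wise ridge estimator whose LD blocks come from the training sample. Their Theorem 2 states a limit for its out-of-sample $R^2$. It assumes an exactly block-diagonal LD matrix with known boundaries, a fixed number of blocks of size proportional to the sample size, and random genetic effects. They observed numerically that full ridge regression can be much more accurate.

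The closest other results concern ensembles of regressions. Didisheim et al. (2022) treat a fixed number of nearly uncorrelated groups. Loureiro et al. (2022) and Ruben and Pehlevan (2023) allow correlated groups, for Gaussian features and a fixed number of groups of proportional size. A separate literature estimates LD from an independent reference panel (Li et al., 2022; Su et al., 2024; Fu et al., 2024). In that setting the LD estimate is independent of the marginal associations, whereas their dependence is central here.

This paper addresses two questions.

- How accurate is block-wise ridge regression when the blocks are numerous, unequal and correlated with each other?
- Could a different method, given the same local summaries, recover the accuracy of full ridge regression?

There are two main findings. First, a single formula gives the accuracy for all partitions, from one block to $p$ singletons, and for all bounded LD matrices (Theorems 1 and 2). In the setting of ZZZ, it shows that both their formula and their optimal penalty need correction. It also gives matching upper and lower bounds on the gap to full ridge regression (Theorem 3). Second, in the Gaussian polygenic model, the answer to the second question is no. We identify the best accuracy attainable from block-wise summaries (Theorem 4), and we bound the value of any other prespecified set of training LD entries (Theorem 5). To our knowledge, neither the uniformity in the partition nor these bounds over all estimators were previously available.

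Two technical steps lead to these findings. Formulas for individual pairs of blocks do not control the sum over $K^2$ pairs, so we carry out a leave-one-out analysis of all blocks jointly. The summaries have no tractable likelihood in general, so we work with their posterior score and bound it through a new inequality for partially observed Wishart matrices.

Section 2 describes the model and estimators. Section 3 studies the block-wise ridge estimator, and Section 4 studies all estimators based on in-sample LD. Section 5 discusses limitations. The proofs are in the supplementary material at the end.

## 2 Arbitrary LD blocks and ridge estimators

### 2.1 Model setups

We consider two independent studies of the same $p$ variants.

- Training GWAS: $(X,\mathbf y)$, whose $n$ rows are i.i.d. copies of $(x,y)\in\mathbb R^p\times\mathbb R$.
- Testing GWAS: $(Z,\mathbf y_z)$, whose $n_z$ rows are i.i.d. copies of $(z,y_z)$.

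Put $\Sigma=E(xx^T)$, $c=E(xy)$, $v=E(y^2)$ and $\omega=p/n$. Define $\Sigma_z,c_z,v_z$ likewise. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. For a random variable, $\|\zeta\|_q=(E|\zeta|^q)^{1/q}$.

Fix $L\ge3$. The constant $C$, which may change between occurrences, and the constants in $O$, $O_p$ and $\asymp$ depend only on $L$.

**Condition 1.**

(a) We have $\|\Sigma\|\le L$ and $\operatorname{Var}(x^T\Theta x)\le L\|\Theta\|_F^2$ for every matrix $\Theta$. The same holds for $\Sigma_z$ and $z$.

(b) We have $p\le Ln$. The variants are divided by an arbitrary nonrandom partition into $K$ blocks of sizes $p_1,\dots,p_K$.

For suitable $L$, part (a) holds if $x=\Sigma^{1/2}x_0$, where $\|\Sigma\|$ is bounded and $x_0$ has independent standardized entries with bounded fourth moments (Bai and Silverstein, 2010, Lemma B.26). This covers the genotype model of ZZZ. The partition need not be related to $\Sigma$. We write $x_l,c_l,X_l$ for the parts belonging to block $l$, and $\Sigma_{lk}$ for the blocks of $\Sigma$. Let $\Sigma_B=\operatorname{Diag}(\Sigma_{11},\dots,\Sigma_{KK})$ and $\pi_l=p_l/p$.

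**Condition 2.** We have $E(y^4)\le L$, $E(y_z^4)\le L$ and $v_z\ge1/L$.

Condition 2 permits fixed effects of any sparsity, binary traits, interactions, and different training and testing populations. For explicit comparisons we use the polygenic model.

**Condition 3.** Given $\beta$, both studies sample the same population, in which $y=x^T\beta+\epsilon$. Genotypes, effects and errors are independent, and the following hold.

(a) The $\beta_j$ are i.i.d. with mean zero, variance $h^2/p$ and fourth moment at most $L/p^2$.

(b) The error has mean zero, variance $1-h^2$ and fourth moment at most $L$.

(c) The matrix $\Sigma$ has unit diagonal, $\Sigma\succeq I/L$, $\omega\ge1/L$, and $1/L\le h^2\le1-1/L$.

Under Condition 3, $c=\Sigma\beta$ and $v=1-h^2+\beta^T\Sigma\beta$ are moments conditional on $\beta$.

### 2.2 Ridge-type estimators

For penalties $\lambda=(\lambda_1,\dots,\lambda_K)\in[L^{-2},L^2]^K$, the block-wise ridge estimator $\hat\beta_B(\lambda)$ has blocks
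$$
\hat\beta_{B,l}=(n^{-1}X_l^TX_l+\lambda_lI)^{-1}\,n^{-1}X_l^T\mathbf y .
$$
Full ridge regression is the case $K=1$. The out-of-sample $R^2$ is
$$
A_B^2(\lambda)=\frac{(\mathbf y_z^TZ\hat\beta_B)^2}{\|\mathbf y_z\|^2\,\|Z\hat\beta_B\|^2},
$$
with the convention $0/0=0$. Under Condition 3 we also consider the oracle estimator
$$
\hat\beta_O=\{\Sigma+(\omega/h^2)I\}^{-1}\,n^{-1}X^T\mathbf y .
$$
It uses population LD, as an infinitely large reference panel would, and no training LD.

## 3 Block-wise ridge estimator with arbitrary LD

We begin with the deterministic quantities that describe $\hat\beta_B$. Let $a_l\in(0,1]$ be the unique solution of
$$
a_l+n^{-1}\operatorname{tr}\{a_l\Sigma_{ll}(a_l\Sigma_{ll}+\lambda_lI)^{-1}\}=1. \tag{1}
$$
Put $D_l=\{\Sigma_{ll}+(\lambda_l/a_l)I\}^{-1}$, $D=\operatorname{Diag}(D_1,\dots,D_K)$ and $b=Dc$. For all $l,k$, define
$$
d_{lk}=\frac{\operatorname{tr}(D_l\Sigma_{lk}D_k\Sigma_{kl})}{n},\qquad
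\tau_{lk}=\frac{v-c_l^Tb_l-c_k^Tb_k+b_l^T\Sigma_{lk}b_k}{1-d_{lk}},
$$
and let $V$ be the matrix with blocks $V_{lk}=n^{-1}\tau_{lk}D_l\Sigma_{lk}D_k$. Equation (1) gives $a_l\ge1/C$, and a Schur complement gives $\Sigma_{lk}D_k\Sigma_{kl}\preceq\Sigma_{ll}$. Hence
$$
0\le d_{lk}\le1-a_l\le1-1/C. \tag{2}
$$

**Theorem 1.** Under Conditions 1 and 2, for every nonrandom vector $u$ and matrix $\Theta$,
$$
E|u^T(\hat\beta_B-b)|\le\frac{C\|u\|}{\sqrt n},\qquad
E\big|\hat\beta_B^T\Theta\hat\beta_B-b^T\Theta b-\operatorname{tr}(\Theta V)\big|\le\frac{C\|\Theta\|}{\sqrt n}.
$$

The quantity $\tau_{lk}$ is the mean product of the out-of-sample residuals of blocks $l$ and $k$. For a fixed number of large Gaussian blocks, it corresponds to Proposition 1 of Ruben and Pehlevan (2023). Theorem 1 removes Gaussianity and the linear model, and its constant does not depend on $K$. The rate cannot be improved, since a single coefficient fluctuates on the scale $n^{-1/2}$ when the blocks are singletons, the genotypes are random signs and $y$ is independent noise.

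The prediction accuracy follows.

**Theorem 2.** Assume Conditions 1 and 2 and $b^T\Sigma_zb+\operatorname{tr}(\Sigma_zV)\ge1/L$. Put $\varepsilon_n=n^{-1/2}+n_z^{-1/2}$. Then, uniformly over partitions,
$$
A_B^2(\lambda)=\frac{(c_z^Tb)^2}{v_z\{b^T\Sigma_zb+\operatorname{tr}(\Sigma_zV)\}}+O_p(\varepsilon_n).
$$

Applied conditionally on $\beta$, Theorem 2 covers the setting of ZZZ without their homogeneity assumption on the causal variants. It also covers overlapping windows, if each variant lies in boundedly many of them. Stacking the windows applies a bounded linear map to $x$ and $z$, which preserves Condition 1 with a larger $L$.

We next specialize to the polygenic model. For $t\le1$, let
$$
F_l(t)=\frac{h^2}{p}\operatorname{tr}\Big[\Sigma_{ll}^2\Big\{\Sigma_{ll}+\frac{\omega(1-t)}{h^2}I\Big\}^{-1}\Big],
$$
and define $F(t)$ in the same way with $\Sigma$ in place of $\Sigma_{ll}$. These functions are increasing and convex, positive at $0$, and less than $1$ at $1$. Each therefore has one fixed point in $(0,1)$. Define
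$$
\nu_l=F_l(\nu_l),\qquad \nu_B=\sum_l\nu_l,\qquad \nu_R=F(\nu_R),\qquad \nu_O=F(0).
$$

**Theorem 3.** Assume Conditions 1 and 3 and $\Sigma=\Sigma_B$.

(a) We have $A_B^2(\lambda)=(\sum_lP_l)^2/\sum_lQ_l+O_p(\varepsilon_n)$, where
$$
P_l=\frac{h^2}{p}\operatorname{tr}(\Sigma_{ll}^2D_l),\qquad
Q_l=\frac{(h^2/p)\operatorname{tr}(\Sigma_{ll}^3D_l^2)+d_{ll}(1-2P_l)}{1-d_{ll}}.
$$

(b) The maximum of the leading term over $\lambda$ is $\nu_B$. It is attained at
$$
\lambda_l^*=\omega(1-h^2\pi_l)/h^2 .
$$

(c) We have
$$
\nu_R-\nu_B\asymp1-\sum_l\pi_l^2,\qquad \nu_B-\nu_O\asymp\sum_l\pi_l^2 .
$$

The case $K=1$ identifies $\nu_R$ as the accuracy of optimally tuned full ridge regression, studied by Dobriban and Wager (2018). Section 4 shows that $\nu_O$ is the accuracy of $\hat\beta_O$. Thus the position of the block-wise estimator between these two is governed by $\sum_l\pi_l^2$, the fraction of training LD entries that it uses.

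The penalty $\lambda_l^*$ treats the rest of the genome as noise. This agrees with the heuristic behind LDpred-inf (Vilhjálmsson et al., 2015), which uses the small-block limit $\omega/h^2$. For $\Sigma=I$ and equal blocks,
$$
\nu_B=\frac{h^4}{h^2+\omega(1-\nu_B/K)},
$$
which links the formulas of Daetwyler et al. (2008) with and without their residual variance correction. With $h^2=0.8$ and $\omega=1$, the accuracy is $0.488$ for $K=1$, exactly $0.4$ for $K=2$, and within $10^{-4}$ of $\nu_O=16/45\approx0.356$ for $K=1{,}700$.

The example with $K=2$ shows that Theorem 2 of ZZZ needs correction. At $\lambda=3/4$, their quantities are $R_1=2/3$, $R_2=32/63$ and $R_3=1/8$. Their formula then gives $56/135\approx0.415$, whereas the limit is $0.4$. Their stated optimal penalty, $\omega(1-h^2)/h^2=1/4$, attains only $0.387$. Their proof replaces $\operatorname{tr}(\Sigma JJ^T)$ by $\operatorname{tr}(\Sigma J^2)$ for a nonsymmetric matrix $J$, the product of the block resolvent and the full sample LD matrix. Their qualitative conclusion is confirmed by part (c). These remarks concern the March 2022 preprint; we have not checked the formulas in the journal version.

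Theorem 2 also quantifies the cost of cutting through LD.

**Corollary 1.** Assume Conditions 1 and 3, with $\Sigma$ not necessarily block-diagonal. There is a nonrandom $\ell(\lambda)$ such that
$$
A_B^2(\lambda)=\nu_O-\ell(\lambda)+O_p(\max_l\pi_l+\varepsilon_n).
$$
For every $\lambda$, we have $\ell(\lambda)\ge\|\Sigma-\Sigma_B\|_F^2/(Cp)$. If all $\lambda_l=\omega/h^2$, then also $\ell(\lambda)\le C\|\Sigma-\Sigma_B\|_F^2/p$.

With small blocks, the oracle accuracy is therefore attainable by block-wise ridge regression exactly when the squared correlations across boundaries sum to $o(p)$.

## 4 General estimators based on in-sample LD

We now allow arbitrary methods, under the following additional assumption.

**Condition 4.** The genotypes, effects and errors in Condition 3 are centered Gaussian.

A *mask* $\mathcal G$ is a nonrandom symmetric subset of $\{1,\dots,p\}^2$ that contains the diagonal. For a matrix $W$, write $W_{\mathcal G}$ for its entries in $\mathcal G$. The released data are
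$$
T_{\mathcal G}=\big(\mathbf y,\;X^T\mathbf y,\;(X^TX)_{\mathcal G}\big).
$$
Including the phenotypes $\mathbf y$ only strengthens the upper bounds below. The accuracy of an estimator $\tilde\beta$ in an infinite testing sample, and its best expected value, are
$$
\rho^2(\tilde\beta)=\frac{(\beta^T\Sigma\tilde\beta)^2}{v\,\tilde\beta^T\Sigma\tilde\beta},\qquad
\nu^*(\mathcal G)=\sup_{\tilde\beta}E\rho^2(\tilde\beta).
$$
The supremum is over all measurable functions of $T_{\mathcal G}$, which may depend on $\Sigma$ and $h^2$. Access to an independent reference panel does not change it, as one sees by conditioning on the panel.

**Theorem 4.** Assume Conditions 1, 3 and 4 and $\Sigma=\Sigma_B$. Let $\mathcal G$ consist of all pairs within the same block. Then
$$
E\big\|E(\beta\mid T_{\mathcal G})-\hat\beta_B(\lambda^*)\big\|^2\le C/n .
$$
Moreover, both $\nu^*(\mathcal G)$ and $E\rho^2\{\hat\beta_B(\lambda^*)\}$ equal $\nu_B+O(n^{-1/2})$.

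The gap in Theorem 3(c) therefore cannot be reduced by nonlinear shrinkage, principal components within blocks, or any other processing of the summaries. Block-wise ridge regression attains $\nu_B$ without Gaussianity. Hence $\nu_B$ is also the best limiting accuracy that can be guaranteed over any class of models in Theorem 3 that contains the Gaussian one.

One might hope to do better by releasing bands, sliding windows or some other pattern. The next theorem covers all such choices and does not require block-diagonal LD.

**Theorem 5.** Under Conditions 1, 3 and 4, for every mask $\mathcal G$,
$$
E\big\|E(\beta\mid T_{\mathcal G})-\hat\beta_O\big\|^2\le C\frac{|\mathcal G|}{p^2},\qquad
\nu^*(\mathcal G)\le\nu_O+C\Big(\frac{|\mathcal G|}{p^2}+\frac1{\sqrt n}\Big).
$$
Moreover, $E\rho^2(\hat\beta_O)=\nu_O+O(n^{-1/2})$.

A nonvanishing gain over population LD thus requires a nonvanishing fraction of all $p^2$ training entries. In particular, a band of width $o(p)$ gives no gain. For block masks, $|\mathcal G|/p^2=\sum_l\pi_l^2$, so Theorems 3(c) and 4 show that the linear dependence on $|\mathcal G|/p^2$ is sharp.

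## 5 Discussion

The results separate two costs of local LD adjustment. The first comes from ignoring population correlations across boundaries. It is measured by Corollary 1 and can be removed by using the full population LD matrix. The second comes from not observing most sample correlations, including those between independent variants. Theorems 4 and 5 show that no analysis of the local summaries removes it.

Some questions remain open. The bounds over all estimators use Gaussian genotypes and effects, and a method tailored to a sparse effect distribution may exceed $\nu_B$ under that distribution. The mask must be chosen without looking at the training data, which excludes thresholding of sample correlations. For dense masks other than independent blocks, we do not determine $\nu^*(\mathcal G)$ exactly.

# Supplementary material

## S1 Proofs

### S1.1 Theorems 1 and 2 (arbitrary blocks)

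Write $\hat\beta=\hat\beta_B(\lambda)$ and
$$
G_l=(n^{-1}X_l^TX_l+\lambda_lI)^{-1},\qquad M_l=(a_l\Sigma_{ll}+\lambda_lI)^{-1}=D_l/a_l .
$$
Let $G,M,\Lambda$ be block-diagonal with blocks $G_l,M_l,\lambda_lI$. All three have norm at most $C$. Condition 1(a) with $\Theta=uu^T$ gives $\|u^Tx\|_4\le C\|u\|$. In particular, $\|c\|\le C$.

Identify $(x,y)$ with the first subject, and let $E_1$ integrate over that subject only. A superscript "$-$" means that this subject is deleted while the factor $1/n$ is kept. Put
$$
\alpha_l=\frac{1}{1+n^{-1}x_l^TG_l^-x_l},\qquad f_l=x_l^T\hat\beta_l^-,\qquad e_l=y-f_l,
$$
and let $\xi\in\mathbb R^p$ have blocks $\xi_l=\alpha_le_lx_l$. The Sherman–Morrison formula gives
$$
\begin{gathered}
G_l-G_l^-=-n^{-1}\alpha_lG_l^-x_lx_l^TG_l^-,\qquad G_lx_l=\alpha_lG_l^-x_l,\\
y-x_l^T\hat\beta_l=\alpha_le_l,\qquad \Delta:=\hat\beta-\hat\beta^-=n^{-1}G^-\xi .
\end{gathered}\tag{S1}
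$$

**Step 1: resolvents.** This is the standard leave-one-out argument, with the dependence on $p_l$ made explicit. We show that, for nonrandom $\Theta$,
$$
\|\operatorname{tr}\{\Theta(G_l^--M_l)\}\|_2\le Cn^{-1/2}\|\Theta\|_*,\qquad
\|\alpha_l-a_l\|_2\le C\sqrt{p_l}/n. \tag{S2}
$$

For unit vectors $u,u'$, (S1) gives $\|u^T(G_l-G_l^-)u'\|_2\le C/n$. The same bound holds when a further subject is deleted from $G_l^-$. The Efron–Stein inequality bounds a variance by the sum of the mean squared deletion differences. Combined with the singular value decomposition of $\Theta$, it yields
$$
\|\operatorname{tr}\{\Theta(G_l^--EG_l^-)\}\|_2\le Cn^{-1/2}\|\Theta\|_* .
$$
Let $t=n^{-1}E\operatorname{tr}(\Sigma_{ll}G_l^-)$ and $\bar a=1/(1+t)$. The last bound and Condition 1 give
$$
\|\alpha_l-\bar a\|_2\le\|n^{-1}x_l^TG_l^-x_l-t\|_2\le C\sqrt{p_l}/n+Cp_ln^{-3/2}\le C\sqrt{p_l}/n .
$$
By exchangeability of the subjects, $I=\lambda_lEG_l+E(\alpha_lG_l^-x_lx_l^T)$. Replace $G_l$ by $G_l^-$ and $\alpha_l$ by $\bar a$. Hölder's inequality with exponents $2,4,4$, applied to each bilinear form, gives
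$$
\|EG_l^--(\bar a\Sigma_{ll}+\lambda_lI)^{-1}\|\le C\sqrt{p_l}/n .
$$
Since $\bar a+\bar at=1$, the left side of (1) at $\bar a$ is $1+O(\sqrt{p_l}/n)$. Its derivative is at least one, so $|\bar a-a_l|\le C\sqrt{p_l}/n$. This proves (S2).

**Step 2: moment bounds.** To work with only four moments, we use the norm
$$
\mathcal N(\zeta)=\inf\{\|\zeta'\|_2+\sqrt n\,\|\zeta''\|_1:\ \zeta=\zeta'+\zeta''\}.
$$
It dominates $\|\zeta\|_1$ and is monotone in $|\zeta|$. It has three further properties.

(i) For every $\zeta$, $\mathcal N(n^{-1}\|x\|^2\zeta)\le C\|\zeta\|_2$. Indeed, $n^{-1}\|x\|^2$ is a bounded constant plus a variable of $L^2$ norm at most $Cn^{-1/2}$.

(ii) If $H\ge0$ does not depend on the first subject and $E_1\zeta^2\le H^2$, then $\mathcal N(\zeta)\le\mathcal N(H)$. To see this, apply $E_1$ to a decomposition of $H$ and multiply both terms by $\zeta/H$.

(iii) For a statistic $\Phi$ that is symmetric in the subjects, $E|\Phi-E\Phi|\le2\sqrt n\,\mathcal N(\Phi-\Phi^-)$. In the martingale expansion of $\Phi-E\Phi$, the $i$th increment is unchanged if $\Phi$ is replaced by its $i$th deletion difference. Decompose each such difference as $\zeta_i'+\zeta_i''$. The increments from the $\zeta_i'$ are orthogonal, and the others are summed in $L^1$.

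We claim that
$$
\mathcal N(\|\hat\beta^-\|^2)\le C,\qquad \sum_lE\|\hat\beta_l^-\|^4\le C. \tag{S3}
$$
Let $g_i$ be the value of $xy-c$ for subject $i$. With sums over subjects $2,\dots,n$,
$$
\|\hat\beta^-\|^2\le C+Cn^{-2}\Big|\sum_{i\ne j}g_i^Tg_j\Big|+Cn^{-2}\sum_i\|g_i\|^2 .
$$
Since $\|\operatorname{Cov}(g_i)\|\le C$, the off-diagonal sum has second moment at most $Cn^2p$. Property (i) with $\zeta=y^2$ gives $\mathcal N(\|g_i\|^2)\le Cn$. This proves the first claim.

For the second, let $Y=1+n^{-1}\sum_{i\ge2}y_i^2$, so that $EY\le C$ and $\operatorname{Var}(Y)\le C/n$. Comparing the ridge objective with its value at zero gives $\|\hat\beta_l^-\|^2\le CY$. Separating the cases $Y\le2EY$ and $Y>2EY$, we obtain
$$
\sum_l\|\hat\beta_l^-\|^4\le C\|\hat\beta^-\|^2+CK(Y-EY)^2 .
$$
The right side has bounded mean because $K\le Ln$.

Put $\bar e=\max_l|e_l|$. Then $E\bar e^4\le8Ey^4+8\sum_lEf_l^4\le C$ by (S3). Since $\|\xi\|\le\bar e\|x\|$, property (i) gives
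$$
E\|\Delta\|^2\le\mathcal N(\|\Delta\|^2)\le C/n. \tag{S4}
$$

**Step 3: concentration.** Let $u$ be a vector that does not depend on the first subject. Put $\phi_l=u_l^TG_l^-x_l$ and $\tilde\alpha_l=\{1+n^{-1}\operatorname{tr}(\Sigma_{ll}G_l^-)\}^{-1}$. Then $E_1(\alpha_l-\tilde\alpha_l)^2\le Cp_l/n^2$, and
$$
n\,u^T\Delta=y\sum_l\tilde\alpha_l\phi_l-\sum_l\alpha_lf_l\phi_l+y\sum_l(\alpha_l-\tilde\alpha_l)\phi_l .
$$
We bound these terms under $E_1$. The first is $y$ times a linear form in $x$, so its $L^2$ norm is at most $C\|u\|$. The second has $L^2$ norm at most $C\sum_l\|\hat\beta_l^-\|\|u_l\|\le C\|\hat\beta^-\|\|u\|$. The third has $L^1$ norm at most $C\sum_l\|u_l\|\sqrt{p_l}/n\le Cn^{-1/2}\|u\|$. By (ii),
$$
\mathcal N(u^T\Delta)\le Cn^{-1}\mathcal N\{\|u\|(1+\|\hat\beta^-\|)\}.
$$
From now on let $\|\Theta\|\le1$. Apply this bound to a nonrandom unit vector $u$ and to $u=(\Theta+\Theta^T)\hat\beta^-$. By (S3), (S4) and (iii), both $u^T\hat\beta$ for nonrandom unit $u$ and $\hat\beta^T\Theta\hat\beta$ are within $Cn^{-1/2}$ of their means in $L^1$.

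**Step 4: the first moment.** Put $w=\hat\beta^--b$. Since $M_l^{-1}b_l=a_lc_l$,
$$
E_1\xi=\Lambda\hat\beta^--M^{-1}w+r,\qquad r_l=E_1\{(\alpha_l-a_l)e_lx_l\}. \tag{S5}
$$
Let $\delta^2=\sum_l(\alpha_l-a_l)^2$. By (S2), $E\delta^2\le C/n$. Also,
$$
E_1\delta^2\le\sum_l\{E_1(1-\alpha_l)+(1-a_l)\}\le C\sum_lp_l/n\le C .
$$
Hölder's inequality gives $\|r\|^2\le CY\,E_1\delta^2$. Separating the same two cases for $Y$,
$$
E\|r\|^2\le CE\delta^2+C\operatorname{Var}(Y)\le C/n .
$$
By (S1), the normal equations say that $\Lambda\hat\beta$ is the average of the $n$ exchangeable versions of $\xi$. Hence $E\xi=\Lambda E\hat\beta$. Taking expectations in (S5) and using (S4), we get
$$
\|Ew\|+\|E\hat\beta-b\|\le Cn^{-1/2}. \tag{S6}
$$

**Step 5: the second moment.** The same exchangeability gives
$$
E\{(\hat\beta-b)^T\Theta M\Lambda\hat\beta\}=E\{(w+\Delta)^T\Theta M\xi\}.
$$
Replacing $\hat\beta$ by $\hat\beta^-$ on the left costs $O(n^{-1/2})$, by (S3) and (S4). Substituting (S5) and (S1) on the right then yields
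$$
E(w^T\Theta w)=n^{-1}E(\xi^TH\xi)+O(n^{-1/2}),\qquad H=G^-\Theta M. \tag{S7}
$$
We simplify the right side by three replacements.

First, replace every $\alpha_l$ by $a_l$. The cost is at most
$$
CE\{n^{-1}\|x\|^2\bar e^2\min(\delta,1)\}\le C\|\bar e^2\|_2(\|\delta\|_2+n^{-1/2})\le Cn^{-1/2}.
$$

Second, replace every $x_l^TH_{lk}x_k$ by its conditional mean. Put $q_{lk}=a_la_k\{x_l^TH_{lk}x_k-\operatorname{tr}(H_{lk}\Sigma_{kl})\}$. Then
$$
\sum_{l,k}e_le_kq_{lk}=y^2\sum_{l,k}q_{lk}-y\sum_lf_l\sum_k(q_{lk}+q_{kl})+\sum_{l,k}f_lf_kq_{lk}.
$$
A sum of $q_{lk}$ over any set of pairs is a centered quadratic form in $x$. By Condition 1(a), its conditional $L^2$ norm is at most $C$ times the Frobenius norm of the corresponding part of $H$. The conditional $L^4$ norm of $f_l$ is at most $C\|\hat\beta_l^-\|$. Hölder's inequality, followed by Cauchy–Schwarz over the block indices, gives
$$
\Big|E_1\sum_{l,k}e_le_kq_{lk}\Big|\le C(1+\|\hat\beta^-\|)^2\|H\|_F .
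$$
Since $\|H\|_F\le C\sqrt p$, the cost in (S7) is $O(n^{-1/2})$.

What remains is $n^{-1}\sum_{l,k}E\{\hat\tau_{lk}\,a_l\operatorname{tr}(G_l^-\Theta_{lk}D_k\Sigma_{kl})\}$, where $\hat\tau_{lk}=E_1(e_le_k)$ satisfies $\|\hat\tau_{lk}\|_2\le C$. Third, replace $G_l^-$ by $M_l$. By (S2) this costs $O(n^{-1/2})$, because
$$
\sum_{l,k}\|\Theta_{lk}D_k\Sigma_{kl}\|_*\le C\sum_{l,k}\|\Theta_{lk}\|_F\|\Sigma_{kl}\|_F\le Cp. \tag{S8}
$$
With $\bar\tau_{lk}=E\hat\tau_{lk}$, we have shown that
$$
E(w^T\Theta w)=n^{-1}\sum_{l,k}\bar\tau_{lk}\operatorname{tr}(D_l\Theta_{lk}D_k\Sigma_{kl})+O(n^{-1/2}). \tag{S9}
$$

It remains to identify $\bar\tau_{lk}$. Expanding $E_1(e_le_k)$ around $b$ and using (S6),
$$
\bar\tau_{lk}=(1-d_{lk})\tau_{lk}+E(w_l^T\Sigma_{lk}w_k)+O(n^{-1/2}).
$$
Apply (S9) to the matrix whose only nonzero block is $\Theta_{lk}=\Sigma_{lk}/L$. It shows that the middle term is $d_{lk}\bar\tau_{lk}+O(n^{-1/2})$. By (2), $\max_{l,k}|\bar\tau_{lk}-\tau_{lk}|\le Cn^{-1/2}$. Now (S8) and (S9) give $E(w^T\Theta w)=\operatorname{tr}(\Theta V)+O(n^{-1/2})$. Together with (S4), (S6) and Step 3, this proves Theorem 1.

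For Theorem 2, condition on the training data. The averages $n_z^{-1}\mathbf y_z^TZ\hat\beta$, $n_z^{-1}\|Z\hat\beta\|^2$ and $n_z^{-1}\|\mathbf y_z\|^2$ have means $c_z^T\hat\beta$, $\hat\beta^T\Sigma_z\hat\beta$ and $v_z$. Their standard deviations are at most $C(1+\|\hat\beta\|^2)n_z^{-1/2}$. Apply Theorem 1 with $u=c_z$ and $\Theta=\Sigma_z$. The deterministic numerator is bounded and the denominator is bounded below, so the result follows. ∎

### S1.2 Theorem 3 and Corollary 1 (polygenic model)

Under Condition 3, for nonrandom $\Theta$,
$$
\|\beta^T\Theta\beta-(h^2/p)\operatorname{tr}\Theta\|_2\le C\|\Theta\|_F/p\le C\|\Theta\|n^{-1/2}. \tag{S10}
$$
With probability $1-O(1/n)$ we have $h^2/2\le\|\beta\|^2\le2$. On this event, Theorem 2 applies conditionally on $\beta$ with a larger $L$.

**Part (a).** Here $\operatorname{tr}(\Sigma V)=\sum_ld_{ll}\tau_{ll}$ and $\sum_ld_{ll}\le\omega$. Apply (S10) to $v$, $c^Tb$, $b^T\Sigma b$ and each $\tau_{ll}$. The mean of $\tau_{ll}$ is
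$$
t_l=\frac{1-h^2\pi_l+(h^2/p)\operatorname{tr}\{\Sigma_{ll}(I-\Sigma_{ll}D_l)^2\}}{1-d_{ll}}>0 .
$$
Direct substitution shows that $E(c_l^Tb_l)=P_l$ and
$$
E(b_l^T\Sigma_{ll}b_l)+d_{ll}t_l=Q_l=\frac{h^2}{p}\operatorname{tr}\Big\{\Sigma_{ll}^2D_l^2\Big(\Sigma_{ll}+\frac{\omega t_l}{h^2}I\Big)\Big\},\qquad t_l=1-2P_l+Q_l. \tag{S11}
$$
Since $Ev=1$, part (a) follows.

**Part (b).** Put $q_l=P_l^2/Q_l$. Cauchy–Schwarz over the eigenvalues in (S11) gives $q_l\le F_l(1-t_l)<1$. Also $1-t_l=2P_l-Q_l\le q_l$. Thus $q_l\le F_l(q_l)$, which forces $q_l\le\nu_l$. Another use of Cauchy–Schwarz gives
$$
\Big(\sum_lP_l\Big)^2\Big/\sum_lQ_l\le\sum_lq_l\le\nu_B .
$$

For attainment, put $\kappa=\omega(1-\nu_l)/h^2$ and $a=1-n^{-1}\operatorname{tr}\{\Sigma_{ll}(\Sigma_{ll}+\kappa I)^{-1}\}$. The equation for $\nu_l$ and $\operatorname{tr}\Sigma_{ll}=p_l$ give
$$
\kappa a=\kappa-\omega\pi_l+\omega\nu_l/h^2=\lambda_l^* .
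$$
Hence $a>0$ and $a$ solves (1) at $\lambda_l^*$. Therefore $D_l=(\Sigma_{ll}+\kappa I)^{-1}$ and $P_l=\nu_l$. The linear system (S11) for $(Q_l,t_l)$ has a unique solution because $d_{ll}<1$, and $(\nu_l,1-\nu_l)$ solves it. So $P_l=Q_l=\nu_l$.

**Part (c).** On $[0,1]$ we have $F_l\asymp\pi_l$ and $F_l'\asymp\pi_l$. Hence $\nu_l\asymp\pi_l$. Since $F=\sum_lF_l$,
$$
\nu_B-\nu_O=\sum_l\{F_l(\nu_l)-F_l(0)\}\asymp\sum_l\pi_l^2,
$$
$$
F(\nu_B)-\nu_B=\sum_l\{F_l(\nu_B)-F_l(\nu_l)\}\asymp\sum_l\pi_l\sum_{k\ne l}\pi_k=1-\sum_l\pi_l^2 .
$$
In particular $\nu_B\le\nu_R$. The function $F(t)-t$ is convex, vanishes at $\nu_R$, and equals $h^2-1$ at $1$. Its slope on $[0,\nu_R]$ therefore lies in $[-1,h^2-1]$. It follows that $\nu_R-\nu_B\asymp F(\nu_B)-\nu_B$, and Theorem 3 is proved.

**Corollary 1.** Put $\pi=\max_l\pi_l$, $D_*=(\Sigma_B+\Lambda)^{-1}$ and $D_O=\{\Sigma+(\omega/h^2)I\}^{-1}$. We have $1-a_l\le C\pi$ and $E\|c_l\|^2\le C\pi$. Hence $\|D-D_*\|\le C\pi$ and $E|\tau_{lk}-1|\le C(\pi+n^{-1/2})$. Define the inner product
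$$
\langle\Theta,\Theta'\rangle=p^{-1}\operatorname{tr}\{\Theta^T\Sigma\Theta'(h^2\Sigma^2+\omega\Sigma)\}.
$$
It satisfies $\langle\Theta,\Theta\rangle\asymp\|\Theta\|_F^2/p$ and $\langle D_O,D_O\rangle=\nu_O$. By Theorem 2, (S8) and (S10),
$$
A_B^2(\lambda)=\frac{\langle D_*,D_O\rangle^2}{\langle D_*,D_*\rangle}+O_p(\pi+\varepsilon_n).
$$
The expansion thus holds with $\ell(\lambda)=\min_t\langle D_O-tD_*,D_O-tD_*\rangle$.

For the upper bound, take $t=1$ and use $D_O-D_*=D_O(\Sigma_B-\Sigma)D_*$. For the lower bound, let $\tilde D$ be the block-diagonal part of $D_O$. It is the block-diagonal matrix nearest to $D_O$ in Frobenius norm, and $\|\tilde D^{-1}\|\le C$. Hence
$$
\|\Sigma-\Sigma_B\|_F^2\le\|D_O^{-1}-\tilde D^{-1}\|_F^2\le C\|D_O-\tilde D\|_F^2\le Cp\,\ell(\lambda).\qquad∎
$$

### S1.3 Theorems 4 and 5 (all estimators)

Write $T=T_{\mathcal G}$, $\sigma^2=1-h^2$ and $\|u\|_\Sigma^2=u^T\Sigma u$. We may assume $n\ge5$, since otherwise the claims hold by enlarging $C$. Define
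$$
s_0=\sigma^{-2}X^T(\mathbf y-X\beta)-(p/h^2)\beta,\qquad s=E(s_0\mid\beta,T).
$$
The first lemma reduces both theorems to showing that $s$ is nearly linear in $\beta$. It uses the score identities behind the van Trees inequality (Gill and Levit, 1995).

**Lemma S1.** Suppose $s=-H(\beta-\bar\beta)+r$, where $H\succeq pI$ and $\bar\beta$ are functions of $T$. Put
$$
\varepsilon=\frac1p+\frac{E\|r\|^2}{p^2},\qquad \bar\nu=E(2\beta^T\Sigma\bar\beta-\|\bar\beta\|_\Sigma^2).
$$
Then $E\|E(\beta\mid T)-\bar\beta\|^2\le\varepsilon$, and
$$
\bar\nu-Cn^{-1/2}\le E\rho^2(\bar\beta)\le\nu^*(\mathcal G)\le\bar\nu+C(\varepsilon+n^{-1/2}).
$$

*Proof.* The posterior given $(X,\mathbf y)$ is Gaussian with score $s_0$. Thus $E(s_0\mid X,\mathbf y)=0$ and $E(s_0\beta^T\mid X,\mathbf y)=-I$. By the tower property, $E(s\mid T)=0$ and $E(s\beta^T\mid T)=-I$.

Let $\check\beta$ and $\Gamma$ be the mean and covariance of $\beta$ given $T$, and let $\varrho^2=E(\|r\|^2\mid T)$. The two identities become
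$$
H(\check\beta-\bar\beta)=E(r\mid T),\qquad H\Gamma=I+E\{r(\beta-\check\beta)^T\mid T\}.
$$
The first proves the first claim. The second gives $p\|\Gamma\|\le1+\varrho\|\Gamma\|^{1/2}$. Hence $\|\Gamma\|\le2/p+\varrho^2/p^2$ and $E\|\Gamma\|\le2\varepsilon$.

For any estimator $\tilde\beta$, put $u=\tilde\beta/\|\tilde\beta\|_\Sigma$. Then
$$
E\{v\rho^2(\tilde\beta)\}=E(u^T\Sigma\beta)^2\le E\|\check\beta\|_\Sigma^2+LE\|\Gamma\|
=\bar\nu+E\|\check\beta-\bar\beta\|_\Sigma^2+LE\|\Gamma\| .
$$
In the other direction, $v\rho^2(\bar\beta)\ge2\beta^T\Sigma\bar\beta-\|\bar\beta\|_\Sigma^2$. The factor $v$ can be removed because $0\le\rho^2\le1$ and $E|v-1|\le Cn^{-1/2}$. ∎

The next lemma bounds how much the released entries of a Wishart matrix reveal about its product with a vector.

**Lemma S2.** Let $U$ have $m$ independent $N(0,\Psi)$ rows, where the eigenvalues of $\Psi$ lie in $[1/\kappa,\kappa]$. Let $W=U^TU$ and $\gamma^T\Psi\gamma\le1$. For a mask $\mathcal G$, put $\mathcal G_j=\{j':(j,j')\in\mathcal G\}$. Then
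$$
E\big\|E\{(W-m\Psi)\gamma\mid W_{\mathcal G}\}\big\|^2\le C\kappa^6\sum_j\big\{m\gamma_j^2+m\|(\Psi\gamma)_{\mathcal G_j}\|^2+|\mathcal G_j|\big\}.
$$

*Proof.* We first show that, for $\zeta\sim N(0,I_q)$ and fixed vectors $\mu,w$,
$$
E\big\{E(\zeta^Tw\mid\|\mu+\zeta\|)^2\big\}\le2(\mu^Tw)^2/q. \tag{S12}
$$
The argument uses a classical identity for noncentral chi-squares (see Bock, 1975). For bounded $\phi$, the expectation $E\{\zeta^Tw\,\phi(\|\mu+\zeta\|^2)\}$ is the derivative of $E\phi(\|\mu+\zeta\|^2)$ with respect to $\mu$ in direction $w$. The variable $\|\mu+\zeta\|^2$ has the law of $\chi^2_{q+2J}$, where $J$ is Poisson with mean $\|\mu\|^2/2$. The derivative therefore equals
$$
\mu^Tw\,E\{\phi(\chi^2_{q+2J+2})-\phi(\chi^2_{q+2J})\}
=\mu^Tw\,E\Big\{\phi(\chi^2_{q+2J})\Big(\frac{\chi^2_{q+2J}}{q+2J}-1\Big)\Big\}.
$$
The last factor has second moment at most $2/q$. Cauchy–Schwarz and duality in $L^2$ give (S12).

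Let $\Omega=\Psi^{-1}$. At the cost of a factor $\kappa^2$, it suffices to treat $\Omega(W-m\Psi)\gamma$. Fix $j$. Let $U_j$ be the $j$th column of $U$, and let $U_{-j}$ denote the other columns. The vector $\zeta=\Omega_{jj}^{-1/2}(U\Omega)_j$ is $N(0,I_m)$ and independent of $U_{-j}$. We can write
$$
\Omega_{jj}^{1/2}U_j=\mu+\zeta,\qquad U\gamma=w+\gamma_j\Omega_{jj}^{-1/2}\zeta,
$$
where $\mu$ and $w$ are fixed linear combinations of the columns of $U_{-j}$. Then
$$
\{\Omega(W-m\Psi)\gamma\}_j=\gamma_j(\|\zeta\|^2-m)+\Omega_{jj}^{1/2}\zeta^Tw. \tag{S13}
$$
The first term has second moment $2m\gamma_j^2$.

For the second term, let $\mathcal I=\mathcal G_j\setminus\{j\}$. Let $\Pi$ be the orthogonal projection onto the span of the columns $U_{\mathcal I}$. Put $\Pi^\perp=I-\Pi$, which has rank $q=(m-|\mathcal I|)_+$ almost surely. Every entry of $W_{\mathcal G}$ is a function of
$$
\mathcal F=\big(U_{-j},\ \Pi\zeta,\ \|\Pi^\perp(\mu+\zeta)\|\big).
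$$
Given $U_{-j}$, the vectors $\Pi\zeta$ and $\Pi^\perp\zeta$ are independent. Jensen's inequality and (S12) give
$$
E\{E(\zeta^Tw\mid W_{\mathcal G})^2\}\le E\{E(\zeta^Tw\mid\mathcal F)^2\}\le E\|\Pi w\|^2+\frac2qE(\mu^T\Pi^\perp w)^2, \tag{S14}
$$
where the last term is absent if $q=0$.

Write $w=w^{\mathcal I}+w'$ and $\mu=\mu^{\mathcal I}+\mu'$ for the population regressions on $U_{\mathcal I}$. The residuals $(w',\mu')$ are independent of $U_{\mathcal I}$, and hence of $\Pi$. Variances and covariances below refer to a single row. We have
$$
\operatorname{Var}(w)\le1,\qquad \operatorname{Var}(\mu)\le\kappa^2,\qquad \operatorname{Var}(w^{\mathcal I})\le\kappa\|(\Psi\gamma)_{\mathcal I}\|^2,
$$
$$
\operatorname{Cov}(\mu',w')=\Omega_{jj}^{1/2}(\Psi\gamma)_j-\Omega_{jj}^{-1/2}\gamma_j-\operatorname{Cov}(\mu^{\mathcal I},w^{\mathcal I}).
$$
It follows that $\operatorname{Cov}(\mu',w')^2\le3\kappa^3\{\gamma_j^2+\|(\Psi\gamma)_{\mathcal G_j}\|^2\}$ and
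$$
E\|\Pi w\|^2\le m\kappa\|(\Psi\gamma)_{\mathcal I}\|^2+|\mathcal I| .
$$
Given $\Pi$, the variable $\mu^T\Pi^\perp w=\mu'^T\Pi^\perp w'$ is a sum of $q$ i.i.d. products of Gaussian pairs. Therefore
$$
q^{-1}E(\mu^T\Pi^\perp w)^2\le m\operatorname{Cov}(\mu',w')^2+2\kappa^2 .
$$
Insert these bounds in (S14), use $\Omega_{jj}\le\kappa$ in (S13), and sum over $j$. ∎

We now prove the two theorems in three steps.

**Step 1: the score.** Given $\beta$, the residual $x-y\Sigma\beta/v$ is independent of $y$ and has covariance
$$
\Psi=\Sigma-\Sigma\beta\beta^T\Sigma/v=(\Sigma^{-1}+\beta\beta^T/\sigma^2)^{-1}.
$$
Thus $\Psi\beta=(\sigma^2/v)\Sigma\beta$ and $\beta^T\Psi\beta\le1$, and we may take $\kappa=C(1+\|\beta\|^2)$. Put $m=n-1$. Expressing the columns of $X$ in an orthonormal basis of $\mathbf y^\perp$ gives
$$
W:=X^TX-X^T\mathbf y\mathbf y^TX/\|\mathbf y\|^2=U^TU .
$$
Given $\beta$, the matrix $U$ has $m$ independent $N(0,\Psi)$ rows and is independent of $(\mathbf y,X^T\mathbf y)$. Observing $T$ is equivalent to observing $(\mathbf y,X^T\mathbf y,W_{\mathcal G})$. Hence
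$$
s=\theta X^T\mathbf y-\sigma^{-2}E(W\beta\mid\beta,W_{\mathcal G})-\frac{p}{h^2}\beta,\qquad
\theta=\frac{\mathbf y^T(\mathbf y-X\beta)}{\sigma^2\|\mathbf y\|^2}. \tag{S15}
$$

Given $(\beta,\mathbf y)$, the variable $\theta$ is normal with mean $1/v$ and variance at most $C/\|\mathbf y\|^2$. Given $\beta$, the variable $(X^T\mathbf y)_j$ is a sum of $n$ i.i.d. products of Gaussians with mean $(\Sigma\beta)_j$. Also, $v\ge\sigma^2$, and $(\Sigma\beta)_j$ is centered normal with variance at most $C/p$. Gaussian and chi-square moments now give
$$
\|v-1\|_4+\|\theta-1/v\|_4\le Cn^{-1/2},\qquad \|(X^T\mathbf y)_j\|_4\le C\sqrt n. \tag{S16}
$$

**Step 2: Theorem 5.** Take $H=n\Sigma+(p/h^2)I$ and $\bar\beta=\hat\beta_O$. By (S15),
$$
r=(\theta-1)X^T\mathbf y+(n-m/v)\Sigma\beta-\sigma^{-2}E\{(W-m\Psi)\beta\mid\beta,W_{\mathcal G}\}.
$$
The first two terms have mean squared norm at most $Cp$, by (S16). Apply Lemma S2 to the third, conditionally on $\beta$. Since
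$$
E\kappa^6\le C,\qquad E(\kappa^6\beta_j^2)+E\{\kappa^6(\Sigma\beta)_j^2\}\le C/p,
$$
and $m\le Cp\le C|\mathcal G|$, we obtain $E\|r\|^2\le C|\mathcal G|$.

Given $\beta$, the vector $n^{-1}X^T\mathbf y$ has mean $c$ and covariance $(v\Sigma+cc^T)/n$. Its unconditional second moment matrix is therefore $p^{-1}\{(1+1/n)h^2\Sigma^2+\omega\Sigma\}$. This gives $\bar\nu=\nu_O+O(1/n)$. Lemma S1 proves the two bounds of Theorem 5. Applying it to the diagonal mask gives the statement about $E\rho^2(\hat\beta_O)$.

**Step 3: Theorem 4.** Now $\Sigma=\Sigma_B$, the mask consists of the blocks, and $U_l$ denotes the columns of $U$ in block $l$. Condition on $\beta$ and put
$$
g_l=\beta_l^T\Sigma_{ll}\beta_l,\qquad v_l=v-g_l\ge\sigma^2,\qquad u_l=U_l\beta_l,\qquad \eta_l=U\beta-(\sigma^2/v_l)u_l .
$$
Almost surely all $g_l$ are positive. We have
$$
(W\beta)_l=(\sigma^2/v_l)W_{ll}\beta_l+U_l^T\eta_l. \tag{S17}
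$$
We will show that the second term is nearly unpredictable from the released blocks:
$$
\sum_lE\|E(U_l^T\eta_l\mid W_{\mathcal G})\|^2\le C(1+\|\beta\|^2)^7n. \tag{S18}
$$

In each row, $\operatorname{Cov}(u_l,u_k)=g_l1_{\{l=k\}}-g_lg_k/v$. It follows that $\eta_l$ is independent of $u_l$, with entries of variance at most one. Put
$$
R_l=U_l-u_l(\Sigma_{ll}\beta_l)^T/g_l .
$$
By the formula for $\Psi$, the matrix $R_l$ is uncorrelated with every $u_k$ and with $R_k$ for $k\ne l$. Hence $R_1,\dots,R_K$ and $(u_1,\dots,u_K)$ are independent. The row covariance of $R_l$ has trace at most $p_l$.

Let $\hat u_l=u_l/\|u_l\|$, and define
$$
\mathcal U=(\|u_k\|)_{k\le K},\qquad \mathcal R=(R_k^T\hat u_k,\ R_k^TR_k)_{k\le K}.
$$
The released blocks are functions of $(\mathcal U,\mathcal R)$. By rotation invariance of each $R_k$, the collection $\mathcal R$ is independent of $(u_1,\dots,u_K)$. Given the $u_k$, the map $R_l\mapsto(2\hat u_l\hat u_l^T-I)R_l$ preserves both the law of $R_l$ and the value of $\mathcal R$. So $E(R_l\mid u_1,\dots,u_K,\mathcal R)=\hat u_l\hat u_l^TR_l$, and
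$$
E(U_l^T\eta_l\mid\mathcal U,\mathcal R)=\frac{\Sigma_{ll}\beta_l}{g_l}E(u_l^T\eta_l\mid\mathcal U)+R_l^T\hat u_l\,E(\hat u_l^T\eta_l\mid\mathcal U).
$$
The second term has mean squared norm at most $p_l$, by independence and $E(\hat u_l^T\eta_l)^2\le1$. The first has squared norm at most $L\,E(u_l^T\eta_l\mid\mathcal U)^2/g_l$.

To bound the latter, apply Lemma S2 to the $m\times K$ matrix with columns $u_l/\sqrt{g_l}$, with $\gamma=(\sqrt{g_l})_{l\le K}$ and the diagonal mask. The row covariance is $I-\gamma\gamma^T/v$. Its eigenvalues lie in $[\sigma^2/v,1]$, and it maps $\gamma$ to $(\sigma^2/v)\gamma$. Since $\|\gamma\|^2\le v$, the lemma applies and gives
$$
\sum_lg_l^{-1}\operatorname{Var}\{E(u_l^TU\beta\mid\mathcal U)\}\le Cv^6(mv+K).
$$
Also $\sum_lg_l^{-1}\operatorname{Var}(\|u_l\|^2)\le2mv$. The variable $u_l^T\eta_l=u_l^TU\beta-(\sigma^2/v_l)\|u_l\|^2$ has mean zero, so these two bounds control the first terms. Jensen's inequality now gives (S18).

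We now remove the conditioning on $\beta$. Put $\theta_l=\mathbf y^TX_l\beta_l/\|\mathbf y\|^2$, so that $W_{ll}\beta_l=X_l^TX_l\beta_l-\theta_lX_l^T\mathbf y$. By (S15) and (S17),
$$
s_l=\Big(\theta+\frac{\theta_l}{v_l}\Big)X_l^T\mathbf y-\frac{X_l^TX_l\beta_l}{v_l}-\frac{p}{h^2}\beta_l-\sigma^{-2}E(U_l^T\eta_l\mid\beta,W_{\mathcal G}).
$$
Given $(\beta,\mathbf y)$, the variable $\theta_l$ is normal with mean $g_l/v$ and variance at most $v/\|\mathbf y\|^2$. Moreover,
$$
\frac1v+\frac{g_l}{vv_l}=\frac1{v_l},\qquad \|v_l-\bar v_l\|_4\le Cn^{-1/2},\qquad \text{where }\bar v_l=1-h^2\pi_l .
$$
Thus both $\theta+\theta_l/v_l$ and $1/v_l$ are within $Cn^{-1/2}$ of $1/\bar v_l$ in $L^4$, uniformly in $l$. As in (S16), every coordinate of $X_l^T\mathbf y$ and of $X_l^TX_l\beta_l$ has $L^4$ norm at most $C\sqrt n$. Replacing the two coefficients by $1/\bar v_l$ therefore changes each coordinate of $s$ by at most $C$ in $L^2$. Combining this with (S18), averaged over $\beta$,
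$$
s_l=\bar v_l^{-1}X_l^T(\mathbf y-X_l\beta_l)-(p/h^2)\beta_l+r_l,\qquad E\|r\|^2\le Cp .
$$
This is the form required by Lemma S1, with $H$ having diagonal blocks $\bar v_l^{-1}X_l^TX_l+(p/h^2)I$, with $\bar\beta=\hat\beta_B(\lambda^*)$, and with $\varepsilon\le C/n$.

Finally, apply Theorem 1 conditionally on $\beta$ to the standard normal trait $y/\sqrt v$. After rescaling, its errors for $\beta^T\Sigma\bar\beta$ and $\|\bar\beta\|_\Sigma^2$ are at most $C(1+\|\beta\|^2)n^{-1/2}$. Averaging over $\beta$ and using Section S1.2,
$$
\bar\nu=\sum_l(2P_l-Q_l)+O(n^{-1/2})=\nu_B+O(n^{-1/2}).
$$
Lemma S1 now proves Theorem 4. ∎
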